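# Worst-Case Consensus Time of Sign-Based Protocols in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $n$ single-integrator agents with bounded inputs on a connected undirected graph. For scalar states, the sign rule reaches consensus in the minimum time $T^*$, and the asynchronous protocol of Sawant, Chakraborty and Pal brings all local disagreements within a tolerance $\alpha$ by time $2T^*$. We ask what becomes of these graph-independent guarantees in $\mathbb R^m$, $m\ge2$, when the bounds are Euclidean and the sign of a vector is its direction. Both fail. The worst-case consensus time of the sign rule is shown to be of order $T^*\sqrt{\ln n}$, uniformly in $m$, while the asynchronous protocol can need more than $(n-3)T^*/4$ on a path. We then keep the inputs of that protocol and cap its inter-update durations at any fixed fraction, less than one, of their shortest value. For a fixed ratio of initial radius to tolerance, the worst-case time to reach the tolerance becomes of order $T^*\sqrt{\ln n}$, the same as under continuous communication.

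## I. Introduction

Consensus protocols for multi-agent systems (MASs) are often designed for scalar states, although the vehicles that motivate them move in the plane or in space. For linear protocols this makes no difference, because the coordinates decouple. A bound on speed couples them, and so a deadline proved on the line has to be examined afresh.

On the line, the rule under which each agent moves at full speed against the sign of its local disagreement reaches consensus in the minimum possible time $T^*$; see [2] and [1, Sec. II-F]. De Persis and Frasca [3] gave a self-triggered version, with a time bound involving the degrees and the initial Laplacian energy. Sawant, Chakraborty and Pal [1] chose the inter-update durations by max-min optimization. Their Protocol I reaches a prescribed tolerance within $2T^*$ on every connected graph [1, Thm. 8]. Worst-case times for a scalar signum protocol on weighted digraphs are studied in [4].

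For vector states, finite-time consensus under the direction-preserving signum was established by Wei et al. [5]. The usual Lyapunov argument, through the Laplacian energy and the spectral gap, gives a time estimate that grows polynomially with $n$. To our knowledge, the true dependence on $n$ has not been determined, with either continuous or discrete communication.

The proof in [1] rests on the fact that an agent outside the tolerance never turns back, and so soon runs out of room. In the plane it can circle. We determine how long a network can keep it circling. The results, for Euclidean bounds and connected undirected graphs, are the following.

1. Under the sign rule, the sum of the norms of the local disagreements decays at least as fast as $e^{-2(t/T^*)^2}$, on every graph and in every dimension. Exact consensus is reached by time $\frac n{n-1}\sqrt{2\ln n}\,T^*$ (Theorem 4).
2. In the plane, Protocol I can need more than $(n-3)T^*/4$ to meet its tolerance (Theorem 6).
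3. A variant with shorter inter-update durations meets the tolerance $\alpha$ within $O\big(T^*\sqrt{\ln(n+2n^2R/\alpha)}\big)$, where $R$ is the initial radius. Subject to a cap on the durations, its update instants are arbitrary (Theorem 9).
4. For $m\ge2$ and any fixed $R/\alpha$, the order $\sqrt{\ln n}$ is attained by both the sign rule and this variant (Theorem 12).

The lower bounds concern these rotation-invariant rules, not all protocols. In a shared coordinate frame one may run Protocol I on each coordinate with bounds $\alpha/\sqrt m$ and $\beta/\sqrt m$, which gives the dimension-dependent deadline $2\sqrt m\,T^*$.

Several tools are borrowed. The weight in Lemma 3 is in the spirit of Davies' method [6] and Huisken's monotonicity formula [7]. Lemma 14 combines an entropy argument of Nash's type [8] with a backward equation, as in the adjoint method [9]. The spirals of Example 11 resemble those of cyclic pursuit [10].

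Section II poses the problem. Sections III, IV and V treat the sign rule, Protocol I and the new variant, respectively. Section VI gives the matching lower bound and Section VII concludes. The longer proofs are in the Appendix.

## II. Preliminaries and Problem formulation

### A. Graphs

Let $G$ be a simple connected undirected graph with $n\ge2$ nodes and edge set $E$. Node $i$ has neighbour set $S_i$ and degree $n_i$. The Laplacian acts on scalar or vector node functions by $(Lf)_i=\sum_{j\in S_i}(f_i-f_j)$.

Orient each edge arbitrarily, and on the edge $(i,j)$ write $\nabla f=f_i-f_j$ and $\bar f=(f_i+f_j)/2$. With each edge counted once,

$$\sum_i\langle f_i,(Lg)_i\rangle=\sum_E\langle\nabla f,\nabla g\rangle,\qquad \nabla(fg)=\bar f\,\nabla g+(\nabla f)\,\bar g. \tag{1}$$

### B. System description

Agent $a_i$ occupies node $i$ and obeys

$$\dot x_i=u_i,\qquad x_i\in\mathbb R^m,\qquad |u_i|\le\beta, \tag{2}$$

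where $|\cdot|$ is the Euclidean norm. Let $R$ be the radius of the smallest ball containing the initial states. We exclude the trivial case $R=0$.

### C. Consensus

The *local disagreement* of $a_i$ is $z_i=(Lx)_i$.

**Definition 1.** MAS (2) achieves *conventional consensus* by time $T$ if all states coincide at every $t\ge T$. Given $\alpha>0$, it achieves *$\alpha$-consensus* by time $T$ if $|z_i(t)|\le\alpha$ for all $i$ and all $t\ge T$.

The least time in which admissible inputs can produce conventional consensus is $T^*=R/\beta$. For $m=1$ this is the time $T^*$ of [1].

### D. Communication model

With continuous communication, the *sign rule* is

$$u_i=-\beta\,z_i/|z_i|\quad\text{whenever } z_i\ne0. \tag{3}$$

A solution is any Lipschitz trajectory satisfying (2) and (3) almost everywhere. This includes all Filippov solutions.

For discrete communication we use the model of [1]. Agent $a_i$ has update instants $0=t_i^1<t_i^2<\cdots$, tending to infinity. At each of them it reconstructs its neighbours' states from their latest broadcasts, selects a constant input, and broadcasts its state and input. The cost $C_{MAS}(t)$ counts the updates of all agents in $[0,t]$.

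For $t\in[t_i^k,t_i^{k+1})$, Protocol I of [1] sets

$$w_i(t)=\max\{\alpha,|z_i(t_i^k)|\},\qquad u_i(t)=-\beta\,\frac{z_i(t_i^k)}{w_i(t)}, \tag{4}$$

$$t_i^{k+1}-t_i^k=\frac{w_i(t_i^k)+\alpha}{2\beta n_i}. \tag{5}$$

In this form it is defined in every dimension.

### E. Problem formulation

**Problem 2.** Let $m\ge2$. How large can the consensus times of rule (3) and of Protocol I be, relative to $T^*$, on graphs with $n$ nodes? Can the inputs (4), under discrete asynchronous communication, match the worst-case order of rule (3)?

## III. Consensus under continuous communication

The analysis of rule (3) rests on a family of Lyapunov functions whose parameters do not depend on the graph.

**Lemma 3.** Let $\beta=1$ and $b>0$. Along every solution of (3), the function

$$V(t)=\sum_i|z_i(t)|\exp\Big(bt+\frac{b^2}{8}|x_i(t)|^2\Big)$$

is nonincreasing.

*Proof.* The proof is given in Appendix A. ∎

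**Theorem 4.** For every $m$, every connected $G$ and every initial condition, each solution of (3) satisfies

$$\sum_i|z_i(t)|\le e^{-2(t/T^*)^2}\sum_i|z_i(0)|,\qquad t\ge0. \tag{6}$$

It achieves conventional consensus by time $\frac n{n-1}\sqrt{2\ln n}\;T^*$.

*Proof.* Rescale time so that $\beta=1$, and centre the initial ball at the origin. Lemma 3 gives

$$\sum_i|z_i(t)|\le e^{b^2R^2/8-bt}\sum_i|z_i(0)|.$$

The choice $b=4t/R^2$ yields (6).

Next, take a unit vector $e$ and order the numbers $\langle e,x_i\rangle$. Let $A$ be the set of agents above a gap between two consecutive values. The sum $\sum_{i\in A}\langle e,z_i\rangle$ equals the sum of $\langle e,x_i-x_j\rangle$ over the edges leaving $A$, so it is at least the gap. It is at most $\frac12\sum_i|z_i|$, because $\sum_iz_i=0$. Hence the diameter of the states is at most $\frac n2\sum_i|z_i|$.

Since $\sum_i|z_i(0)|\le2n^2R$, inequality (6) puts the states in a ball of radius $R/n$ at time $R\sqrt{2\ln n}$. Repeating the argument from that instant and summing the geometric series gives the stated time. By Lemma 3, $V$ remains zero afterwards. ∎

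## IV. Protocol I in the plane

On the line, Protocol I loses at most a factor of two against rule (3). The next example shows that in the plane the loss is unbounded.

**Example 5.** Let $n=2N+1$ with $N\ge2$, and let $G$ be the path on the nodes $j=-N,\dots,N$. Take $\alpha=\beta=1$, $q=1/N^2$ and

$$x_j(0)=\big((-1)^j/2,\;qj^2/2\big).$$

The states lie in a rectangle with sides $1$ and $1/2$, so $T^*<1$.

**Theorem 6.** In Example 5, Protocol I has $|z_0(t)|>\alpha$ at some instant $t>(n-3)T^*/4$. At that instant, $C_{MAS}(t)\ge(n-1)^2/4$.

*Proof.* We claim that, for $1\le k\le N$, the agents with $|j|\le N-k$ share their $k$th update instant $t^k$, and that

$$z_j(t^k)=\big((-1)^jp_k,\,-q\big),\qquad v_k:=\sqrt{p_k^2+q^2}>1.$$

This holds for $k=1$ with $p_1=2$. If it holds for $k$, then all these agents choose the duration $(v_k+1)/4$. During this interval, $\dot z_j=(-4(-1)^jp_k/v_k,\,0)$ for $|j|\le N-k-1$. Thus $p_{k+1}=-p_k/v_k$ and

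$$v_{k+1}^2=1+q^2(1-v_k^{-2})>1,$$

which proves the claim.

Each duration exceeds $1/2$, so $t^N>(n-3)/4$. By then at least $\sum_{k=1}^N(2(N-k)+1)=N^2$ updates have occurred. ∎

**Remark 7.** The excess $v_k-1$ decays quickly, so Theorem 6 concerns meeting the tolerance exactly. The durations (5) carry $z_0$ across the ball of radius $\alpha$ with no margin, and an arbitrarily small transverse component pushes it out on the far side.

## V. Protocol III: For vector states

### A. Protocol III

Protocols I and II are defined in [1], and we continue that numbering. Fix $\eta\in(0,1)$. Under *Protocol III*, each agent applies the input (4) and chooses any update instants satisfying

$$t_i^{k+1}-t_i^k\le\frac{\eta\,\alpha}{\beta n_i}. \tag{7}$$

With equality in (7), its update rate is $1/\eta$ times the rate used by Protocol I inside the tolerance, and

$$C_{MAS}(t)\le n+\frac{2|E|\beta t}{\eta\alpha}. \tag{8}$$

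### B. $\alpha$-consensus under Protocol III

**Lemma 8.** Under Protocol III, all states remain in the convex hull of the initial states. Moreover, $|z_i(t)|\le w_i(t)$, and $w_i$ is nonincreasing.

*Proof.* Let $t\in[t_i^k,t_i^{k+1})$ and $s=t-t_i^k$. The agent has covered the fraction $\beta n_is/w_i<1$ of the way to the centroid that its neighbours had at $t_i^k$. This gives the first claim. Further,

$$-z_i(t)=\Big(\frac{w_i}{\beta}-n_is\Big)u_i+\sum_{j\in S_i}\int_{t_i^k}^tu_j,$$

so $|z_i(t)|\le w_i$. Letting $t\uparrow t_i^{k+1}$ shows that $w_i$ cannot increase. ∎

In particular, an agent that is within the tolerance at an update instant stays within it.

**Theorem 9.** For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. For every $m$, every connected $G$, every initial condition and all update instants satisfying (7), Protocol III achieves $\alpha$-consensus by time

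$$C_\eta\,T^*\sqrt{\ln\big(n+2n^2R/\alpha\big)}.$$

*Proof.* The proof is given in Appendices B and C. ∎

**Remark 10.** On Example 5, with equality in (7), Protocol III needs time $O(\sqrt{\ln n})$ and, by (8), $O(n\sqrt{\ln n})$ updates. For $m=1$ it retains the deadline $2T^*$. Indeed, $z_i$ changes by less than $2\alpha$ between updates. So while $w_i>\alpha$, the agent moves in one direction at speed $\beta$, within an interval of length $2R$.

## VI. Tightness of the consensus time

In the following graph, each agent of an intermediate level is pulled twice as strongly by the next level as by the previous one. The levels therefore chase one another around a circle.

**Example 11.** Given $R>0$ and a large $n$, put

$$D=\Big\lfloor\frac{\log_2n-1}{3}\Big\rfloor,\qquad q=2^D,\qquad\theta=\arcsin\sqrt{\frac{12}{D-1}}.$$

Take the complete binary tree with levels $0,\dots,2D$. Replace each node by $q$ copies and each edge by a complete bipartite graph. This uses fewer than $n$ nodes. Attach the remaining nodes as leaves to level $2D$.

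Identify a plane in $\mathbb R^m$ with $\mathbb C$. The agents of level $\ell$ start at $Re^{\mathrm i\ell\theta}$, and the added leaves start at $0$. For large $n$ these points surround the origin, so the initial radius is $R$.

**Theorem 12.** Let $m\ge2$, and fix $\alpha,\beta,R>0$. For all sufficiently large $n$, the following holds in Example 11. Every solution of (3), and every run of Protocol III, has an agent with $|z_i(t)|>\alpha$ at some instant $t\ge\frac1{31}T^*\sqrt{\ln n}$.

*Proof.* The proof is given in Appendix D. ∎

Thus, for fixed $R/\alpha$ and $\eta$, rule (3) and Protocol III both have worst-case $\alpha$-consensus time $\Theta(T^*\sqrt{\ln n})$. Rule (3) has the same worst-case order for conventional consensus.

## VII. Conclusion and future work

The graph-independent deadlines of the sign rule and of Protocol I are special to the line. In every higher dimension, the sign rule is slower than the optimum by a factor of order $\sqrt{\ln n}$ in the worst case, and Protocol I can be slower by a factor of order $n$. For fixed $R/\alpha$, the shorter durations (7) restore the order $\sqrt{\ln n}$ under asynchronous communication.

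The sharp constants and the exact worst-case order of Protocol I remain open. So does the least communication cost with which the order $\sqrt{\ln n}$ can be achieved.

## Appendix

### A. Proof of Lemma 3

The function $V$ is locally Lipschitz, and a Lipschitz function has zero derivative almost everywhere on its zero set. It therefore suffices to consider an instant at which (3) holds, all derivatives exist, and every agent with $z_i=0$ has $\dot z_i=0$. Such agents contribute nothing to $\dot V$.

Let $A=\{i:z_i\ne0\}$, which we may assume nonempty, and let $B$ be its complement. The Schur complement $L_{AA}-L_{AB}L_{BB}^{-1}L_{BA}$ is a Laplacian with symmetric weights $\lambda_{ij}\ge0$ (Kron reduction [11]). Both $Lx$ and $Lu$ vanish on $B$. Hence, for $i\in A$,

$$|z_i|u_i=\sum_{j\in A}\lambda_{ij}(x_j-x_i),\qquad \frac d{dt}|z_i|=-\sum_{j\in A}\lambda_{ij}\big(1-\langle u_i,u_j\rangle\big).$$

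Put $\nu=b^2/8$ and $\Phi_i=\exp(bt+\nu|x_i|^2)$. Since $|u_i|=1$ on $A$,

$$\dot V=\sum_{i,j\in A}\lambda_{ij}\Phi_i\Big[\langle u_i,u_j\rangle-1+\langle bu_i+2\nu x_i,\,x_j-x_i\rangle\Big]. \tag{9}$$

Fix a pair $\{i,j\}$ with $\lambda_{ij}>0$, and define

$$y=x_j-x_i,\quad p=\frac{u_i+u_j}2,\quad q=\frac{u_i-u_j}2,\quad h=\nu\big(|x_j|^2-|x_i|^2\big),$$

$$\vartheta=\frac{\Phi_j-\Phi_i}{\Phi_j+\Phi_i}=\tanh\frac h2.$$

Then $2\nu\langle x_i,y\rangle=h-\nu|y|^2$ and $2\nu\langle x_j,y\rangle=h+\nu|y|^2$. The two terms of (9) belonging to the pair, divided by $\lambda_{ij}(\Phi_i+\Phi_j)$, add up to

$$-2|q|^2-\vartheta h+b\langle q-\vartheta p,y\rangle-\nu|y|^2\;\le\;-2|q|^2-\vartheta h+2|q-\vartheta p|^2.$$

As $u_i$ and $u_j$ are unit vectors, $p\perp q$ and $|p|\le1$. The right side is thus at most $2\vartheta^2-\vartheta h$. This is nonpositive, because $\vartheta$ has the sign of $h$ and $|\vartheta|\le|h|/2$. ∎

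### B. Intermediate results for the proof of Theorem 9

Rescale so that $\alpha=\beta=1$, and centre the initial ball at the origin. Then $T^*=R$, and $|x_i|\le R$ by Lemma 8. Put $\kappa=1-\eta$. The letter $c$ denotes positive constants that depend only on $\eta$.

For $t\in[t_i^k,t_i^{k+1})$, write

$$s=t-t_i^k,\qquad \delta_i=z_i(t)-z_i(t_i^k),\qquad d_i=\sum_{j\in S_i}|u_i-u_j|^2.$$

Then

$$z_i=-w_iu_i+\delta_i,\qquad|\delta_i|\le2n_is\le2,\qquad|\dot\delta_i|^2\le n_id_i. \tag{10}$$

Define the storage function

$$H_i=w_i|u_i|^2+w_i-1-2\langle u_i,\delta_i\rangle+\frac{\eta|\delta_i|^2}{n_is},$$

where the last term is zero at $s=0$.

**Lemma 13.** Under Protocol III:

1. $H_i$ is Lipschitz between updates, has no upward jumps, and satisfies $\dot H_i\le-(L|u|^2)_i-\kappa d_i$ almost everywhere.
2. $\max\{w_i-1,\;|u_i|^2-2|\delta_i|\}\le H_i\le-2\langle u_i,z_i\rangle+2|\delta_i|$.

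*Proof.* We have $-2\langle u_i,\dot\delta_i\rangle=-(L|u|^2)_i-d_i$. The derivative of $|\delta_i|^2/s$ is $2\langle\delta_i/s,\dot\delta_i\rangle-|\delta_i/s|^2$, which is bounded and is at most $|\dot\delta_i|^2\le n_id_i$. This gives the differential inequality.

Since $\eta/(n_is)\ge1\ge1/w_i$, (10) gives

$$H_i\ge|z_i|^2/w_i+w_i-1.$$

At an update, the new value of $H_i$ is $\min_{v\ge1}(|z_i|^2/v+v-1)$. So there is no upward jump, and $H_i\ge w_i-1$.

The other two bounds follow from the definition, because its last term lies in $[0,2|\delta_i|]$ and $0\le w_i-1\le w_i|u_i|^2$. ∎

Now set

$$\Lambda=\ln(n+2n^2R),\qquad K=C\sqrt\Lambda,\qquad T=KR,$$

where $C$ will be large in terms of $\eta$. Fix an agent $a_o$, and let $\gamma$ solve

$$L\gamma=\mathbf 1_o-\gamma/T, \tag{11}$$

with $\mathbf 1_o$ the indicator of $o$. Since $G$ is connected, $\gamma>0$. Summing (11) gives $\sum_i\gamma_i=T$. The logarithmic mean is at most the arithmetic mean, so

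$$\sum_E\frac{(\nabla\gamma)^2}{\bar\gamma}\le\sum_E\nabla\gamma\,\nabla\ln\gamma=\ln\frac{\gamma_o}T-\sum_i\frac{\gamma_i}T\ln\frac{\gamma_i}T\le\ln n. \tag{12}$$

The next lemma bounds the $\gamma$-weighted disagreement at time $T$.

**Lemma 14.** If $C$ is large enough in terms of $\eta$, then $M:=\sum_i\gamma_iw_i(T^-)<KT$.

*Proof.* Suppose that $M\ge KT$. Give every agent an update at time $T$, which does not alter the trajectory on $[0,T]$. When the agent $a_i$ is understood, write $I_k=[t^k,t^{k+1})$ for its $k$th interval and $\tau$ for the length of that interval. A superscript $k$ denotes a value at $t^k$. The argument has five steps.

*1) A backward system.* Define continuous functions $\mu_i$ and piecewise constant functions $\rho_i$, backward from $T$, by

$$\mu_i(T)=\frac{\gamma_iw_i(T^-)}M,\qquad\dot\mu=L\rho,\qquad\rho_i=\frac{\mu^{k+1}}{w^k}\ \text{ on }I_k.$$

For $t\in I_k$,

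$$\mu_i(t)=\big(w^k-n_i(t^{k+1}-t)\big)\rho^k+\sum_{j\in S_i}\int_t^{t^{k+1}}\rho_j. \tag{13}$$

Hence $\mu$ and $\rho$ are positive. Also $\sum_i\mu_i=1$ at all times.

*2) Comparison with $\gamma$.* Let $\phi(t)=e^{(T-t)/(\kappa T)}$. We show that $\rho^k\le\phi^{k+1}\gamma_i/M$, by backward induction over the update instants of all agents. On each agent's last interval this is an equality.

By (11), $\sum_{j\in S_i}\gamma_j\le(n_i+1/T)\gamma_i$. The induction hypothesis gives $\rho_j(t)\le\phi(t)\gamma_j/M$ on $I_k$. So (13) yields

$$\frac{M\mu^k}{\gamma_i}\le w^k\phi^{k+1}+(n_i\tau+\kappa)(\phi^k-\phi^{k+1})\le w^k\phi^k,$$

where we used $n_i\tau+\kappa\le1\le w^k$. As $w^{k-1}\ge w^k$, the induction step follows.

Thus $\rho_i\le c\gamma_i/M$. By (13) and $\tau\le\min\{1/n_i,T\}$, also $|\mu_i-w_i\rho_i|\le c\gamma_i/M$. Define

$$g_i=1-|u_i|^2,\qquad r_i=\rho_iz_i+\mu_iu_i=\rho_i\delta_i+(\mu_i-w_i\rho_i)u_i.$$

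Since $g_i=0$ unless $w_i=1$,

$$\int_0^T\sum_i\big(|r_i|+\mu_ig_i\big)\le\frac{cT^2}M\le cR. \tag{14}$$

*3) Variation of $\rho$.* Put

$$\mathcal F=\int_0^T\sum_E(\nabla\sqrt\rho)^2,\qquad\mathcal W=\sum_{i,k}\mu^{k+1}\ln\frac{w^k}{w^{k+1}}\ge0.$$

By (13), $\mu^k/w^k$ is the mean of a random variable $\xi$ that takes the value $\rho^k$ with weight $1-n_i\tau/w^k\ge\kappa$, and the values $\rho_j(t)$, $j\in S_i$, $t\in I_k$, with weights $dt/w^k$. We have

$$\mathbb E\Big[\xi\ln\frac{\xi}{\mathbb E\xi}\Big]\ge\mathbb E\big(\sqrt\xi-\sqrt{\mathbb E\xi}\big)^2\ge\operatorname{Var}\sqrt\xi\ge\kappa\,\mathbb E\big(\sqrt\xi-\sqrt{\rho^k}\big)^2.$$

The first inequality uses $\ln y\ge2(1-y^{-1/2})$. The last is Cauchy–Schwarz for a variable that vanishes with probability at least $\kappa$. Multiplying by $w^k$ gives

$$\kappa\int_{I_k}\sum_{j\in S_i}(\sqrt{\rho_i}-\sqrt{\rho_j})^2\le\mu^{k+1}\ln\frac{\mu^{k+1}}{w^k}-\mu^k\ln\frac{\mu^k}{w^k}-\int_{I_k}\big(L(\rho\ln\rho)\big)_i.$$

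On summing over $i$ and $k$, the Laplacian terms cancel. Using $\mu_i\le1\le w_i$ at time $T$ and Jensen's inequality at time $0$, we obtain

$$2\kappa\mathcal F+\mathcal W\le\Big[\sum_i\mu_i\ln\frac{\mu_i}{w_i}\Big]_0^T\le\ln\sum_iw_i(0)\le\Lambda. \tag{15}$$

*4) Variation of $u$ and $x$.* At an update, $H^k=2w^k-1-w^kg^k$. Lemma 13.1 and $w^{k+1}\le w^k$ give

$$\kappa\int_{I_k}d_i\le2(w^k-w^{k+1})+w^k(g^{k+1}-g^k)+\int_{I_k}(Lg)_i.$$

Multiply by $\rho^k=\mu^{k+1}/w^k$ and sum over $i$ and $k$. The first term contributes at most $2\mathcal W$. Since $\sum_i\rho_i(Lg)_i=\sum_i\dot\mu_ig_i$, the other two add up to $[\sum_i\mu_ig_i]_0^T\le1$. Therefore

$$\mathcal U:=\int_0^T\sum_E\bar\rho\,|\nabla u|^2\le\frac{2\mathcal W+1}{2\kappa}\le c\Lambda. \tag{16}$$

Next, $(L|x|^2)_i=2\langle x_i,z_i\rangle-\sum_{j\in S_i}|x_i-x_j|^2$, so

$$\frac d{dt}\sum_i\mu_i|x_i|^2=-2\sum_E\bar\rho\,|\nabla x|^2+2\sum_i\langle x_i,r_i\rangle.$$

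By (14),

$$\mathcal Q:=\int_0^T\sum_E\bar\rho\,|\nabla x|^2\le cR^2. \tag{17}$$

*5) Contradiction.* From the definition of $r_i$ and (1),

$$1=\sum_i\mu_i=\sum_i\big(\mu_ig_i+\langle u_i,r_i\rangle\big)-\sum_E\langle\nabla(\rho u),\nabla x\rangle.$$

Here $|\nabla(\rho u)|\le\bar\rho\,|\nabla u|+2\sqrt{\bar\rho}\,|\nabla\sqrt\rho|$. Integrating over $[0,T]$ and applying Cauchy–Schwarz with (14)–(17) gives

$$T\le cR+\sqrt{\mathcal Q}\big(\sqrt{\mathcal U}+2\sqrt{\mathcal F}\big)\le cR\sqrt\Lambda.$$

This is false for large $C$. ∎

### C. Proof of Theorem 9

We show that $\alpha$-consensus holds by time $3T$ if $C$ is large. Suppose instead that $|z_o(t)|>1$ for some agent $a_o$ and some $t\ge3T$. By Lemma 8, $|u_o|=1$ on $[0,3T]$. With $\gamma$ as in (11), put

$$Y=\sum_i\gamma_iH_i\ge0,\qquad U=\sum_E\bar\gamma\,|\nabla u|^2.$$

By Lemma 13 and (11), $Y$ has no upward jumps, and on $[0,3T]$

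$$\dot Y\le-1+\frac1T\sum_i\gamma_i|u_i|^2-2\kappa U\le-2\kappa U. \tag{18}$$

So $Y$ is nonincreasing there. On any window $[t_0,t_1]\subset[0,3T]$, whose length we denote by $l$, we have $\int U\le Y(t_0)/(2\kappa)$.

*1) Sampling error.* Since $|\delta_i|\le4Rn_i$, the integral of $|\delta_i|$ over one inter-update interval is at most $4R$. We use this bound for the interval containing $t_0$.

Let $I$ be a later interval, truncated at $t_1$. On $I$, (10) and (7) give $|\delta_i|^2\le\int_Id_i$. As $|\delta_i|\le\frac1{64}+64^2|\delta_i|^3$, it follows that $\int_I|\delta_i|\le|I|/64+cR\int_Id_i$. Summing with the weights $\gamma_i$, and noting that $\sum_i\gamma_id_i=2U$,

$$\int_{t_0}^{t_1}\sum_i\gamma_i|\delta_i|\le\frac{Tl}{64}+cR\big(T+Y(t_0)\big). \tag{19}$$

*2) Range of $Y$.* Integrate the first inequality of (18) over $[2T,3T]$, and use $|u_i|^2\le H_i+2|\delta_i|$ together with (19). This gives

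$$T\le2Y(2T)+\frac T{32}+\frac cK\big(T+Y(2T)\big).$$

Hence $Y(2T)\ge T/4$ for large $C$. On the other hand, $H_i\le2w_i+4$, so Lemma 14 gives $Y(T)\le6KT$. Thus

$$T/4\le Y\le6KT\quad\text{on }[T,2T]. \tag{20}$$

*3) Decay of $Y$.* Define

$$J=\sum_i\gamma_i\langle x_i,z_i\rangle-\frac12\sum_E\bar\gamma\,|\nabla x|^2.$$

By (1),

$$J=\frac12\sum_i\gamma_i\langle x_i,z_i\rangle+\frac14\sum_i(L\gamma)_i|x_i|^2,$$

$$\dot J=\sum_i\gamma_i\langle u_i,z_i\rangle+\sum_E\nabla\gamma\,\langle\bar x,\nabla u\rangle.$$

The first formula, (11) and $|z_i|\le H_i+1$ give $|J|\le R(Y+T)/2+R^2/4$. By (12), the last sum in the second formula has modulus at most $R\sqrt{U\ln n}$.

Take a window inside $[T,2T]$, so that $R\le T\le4Y(t_0)$. Lemma 13.2, the formula for $\dot J$ and (19) give

$$\begin{aligned}
l\,Y(t_1)&\le2\int_{t_0}^{t_1}\sum_i\gamma_i\big(|\delta_i|-\langle u_i,z_i\rangle\big)\\
&\le\frac{l\,Y(t_0)}8+cR\,Y(t_0)+cR\sqrt{l\,Y(t_0)\ln n}.
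\end{aligned}$$

Hence there is a constant $c_1$, depending only on $\eta$, such that $Y(t_1)\le Y(t_0)/2$ whenever

$$l=c_1\Big(R+\frac{R^2\ln n}{Y(t_0)}\Big). \tag{21}$$

*4) Contradiction.* Starting at $T$, lay consecutive windows of length (21) until one ends beyond $2T$. Every window except the last at least halves $Y$. By (20), there are at most $1+\log_2(24K)$ windows, and their values of $1/Y(t_0)$ sum to at most $8/T$. Their total length exceeds $T=KR$, so

$$K<c_1\Big(1+\log_2(24K)+\frac{8\ln n}K\Big).$$

Since $K\ge C\sqrt{\ln n}$ and $n\ge2$, this fails for large $C$. The theorem follows with $C_\eta=3C$. ∎

### D. Proof of Theorem 12

Rescale so that $R=\beta=1$. Put $\sigma=\sin\theta$, $\omega=e^{\mathrm i\theta}$ and

$$\chi=3-\omega^{-1}-2\omega=3(1-\cos\theta)-\mathrm i\sigma.$$

Then $|\chi|\ge\sigma$ and $\operatorname{Re}\chi\le3\sigma^2$. Let $p$ solve $\dot p=-\chi p/|\chi p|$ with $p(0)=1$. Its modulus decreases at the rate $\operatorname{Re}\chi/|\chi|\le3\sigma$, so $|p|\ge1/2$ up to the time $T:=1/(6\sigma)$.

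Give each agent of level $\ell$ the reference trajectory $\tilde x_i=p\,\omega^\ell$. For $1\le\ell\le2D-1$, the agent has $q$ neighbours on level $\ell-1$ and $2q$ on level $\ell+1$. On $[0,T]$, its reference disagreement therefore satisfies

$$\tilde z_i=q\chi\tilde x_i,\qquad|\tilde z_i|\ge q\sigma/2,\qquad\dot{\tilde x}_i=-\tilde z_i/|\tilde z_i|.$$

For large $n$ we have $q\sigma/2>\alpha$.

Under Protocol III, $u_i=-y/\max\{|y|,\alpha\}$ for some $y$ with $|y-z_i|\le2\alpha$. The denominator differs from $|\tilde z_i|$ by at most $|y-\tilde z_i|$, so

$$|u_i-\dot{\tilde x}_i|\le\frac{2|y-\tilde z_i|}{|\tilde z_i|}\le\frac4{q\sigma}\big(|z_i-\tilde z_i|+2\alpha\big). \tag{22}$$

The same estimate holds under rule (3) with $y=z_i$, trivially so if $z_i=0$.

Let $\epsilon_j(t)$ be the largest value of $|x_i-\tilde x_i|$ on the levels $D-j,\dots,D+j$. Then $\epsilon_D\le2T$ on $[0,T]$. For $1\le j<D$, the agents of these levels have $|z_i-\tilde z_i|\le6q\epsilon_{j+1}$, and (22) gives

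$$\epsilon_j(t)\le\frac{24}\sigma\int_0^t\Big(\epsilon_{j+1}+\frac\alpha{3q}\Big).$$

Put $\lambda=24T/\sigma=(D-1)/3$. Iterating this inequality,

$$\epsilon_1(T)\le2T\frac{\lambda^{D-1}}{(D-1)!}+\frac{\alpha e^\lambda}{3q}\le2T\Big(\frac e3\Big)^{D-1}+\alpha\Big(\frac{e^{1/3}}2\Big)^D.$$

The right side is exponentially small in $D$, whereas $\sigma$ is of order $D^{-1/2}$. So for large $n$, every agent of level $D$ has

$$|z_i(T)|\ge q\big(\sigma/2-6\epsilon_1(T)\big)>\alpha.$$

Finally, $T^2=(D-1)/432\sim\ln n/(1296\ln2)$, and $1296\ln2<31^2$. ∎
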